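\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Py}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ltlf}{\mathrm{LTL}_f}

\title{Optimal Control of Logically Constrained POMDPs\\ Without a Planning Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A robot with noisy sensors may have to maximize a reward while meeting a temporal logic requirement with a prescribed probability. Kalagarla et al.\ showed how to find a nearly optimal and nearly feasible policy for this problem, given a solver and a policy evaluator for the product of a partially observable Markov decision process (POMDP) with an automaton. The known worst-case bounds for solving this product are exponential even when the POMDP is observable, because the automaton state is never sensed. We prove the same guarantee with no oracle and with an explicit running time. For an $\alpha$-observable POMDP and a fixed formula, the time is $N^{O((\log N)/\alpha)}$, where $N$ bounds the model size, the horizon and the inverse accuracy. This is optimal under the exponential time hypothesis. Even without constraints, it improves the factor $\alpha^{-4}$ in the exponent of Golowich, Moitra and Rohatgi to $\alpha^{-1}$. The dependence on the formula is doubly exponential, which is necessary under the same hypothesis.
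\end{abstract}

\section{Introduction}

Autonomous systems are often given two kinds of goals. Some, such as speed or energy use, are naturally expressed as rewards. Others concern the order in which events may occur, and are expressed in a language such as finite linear temporal logic ($\ltlf$)~\cite{ltlf}. When the state is sensed with noise, the second kind can usually be met only with some probability.

Consider a hospital robot that must not enter a ward after crossing a contaminated area, unless it has been disinfected in between. Fresh sensor readings tell it roughly where it is now. They say little about whether it crossed the contaminated area an hour ago. Uncertainty about its position fades, while uncertainty about the status of its requirement can persist for the whole mission.

Kalagarla, Kartik, Shen, Jain, Nayyar and Nuzzo~\cite{source} formulate such tasks as POMDPs with a reward constraint and an $\ltlf$ constraint. They take the product of the POMDP with a deterministic finite automaton (DFA) and run exponentiated gradient on Lagrange multipliers bounded by $B$. Their main result~\cite[Theorems 2 and 3]{source} gives, after $K$ iterations, a reward gap of order $B/\sqrt K$ and constraint violations of order $1/B+1/\sqrt K$, up to reward scales and oracle errors. It assumes a solver and a policy evaluator for the product POMDP~\cite[Assumptions 2 and 3]{source}.

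That assumption contains the computational difficulty. Searching the history tree takes time exponential in the horizon. A belief grid~\cite{lovejoy} is exponential in the number of product states, and hence can be triply exponential in the formula. Quasi-polynomial planning is possible for observable POMDPs~\cite{gmr}, but the product is not observable, since two product states that differ only in the automaton emit the same observations. To our knowledge, no subexponential bound was available for the constrained problem on observable POMDPs with an arbitrary fixed formula.

We improve the theorem of~\cite{source} by removing its oracle assumption, for constant and geometric horizons. Our argument allows the filter to remember the distant past. We show that only a few \emph{directions} of this memory survive a short block of observations. A controller can therefore store the most recent blocks and a few rounded coefficients.

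Our contributions are the following.
(i) We prove a volume contraction inequality for observation channels, which shows that the filter update over a short block has approximately low rank, even in the presence of a hidden automaton.
(ii) We obtain the conclusion of~\cite{source} by a deterministic algorithm with no solver, evaluator or multiplier bound. It runs in quasi-polynomial time for every fixed formula, on a class of models that strictly contains the observable ones.
(iii) As a special case, we close the gap between the exponents $\alpha^{-4}$ and $\alpha^{-1}$ in the upper and lower bounds of~\cite{gmr}.
(iv) We show that, under the exponential time hypothesis, the dependence of our exponent on the specification is optimal up to a logarithmic factor.

\section{Related Work}

Column generation~\cite{walraven} also reduces constrained POMDPs to unconstrained ones. For constrained MDPs, cutting planes make the number of dual iterations logarithmic in the inverse accuracy~\cite{gladin}. Such methods reduce the number of solver calls but leave the cost of one call unchanged. Recent work treats temporal logic constraints in fully observed models~\cite{xuan} and learning with cumulative cost constraints under partial observability~\cite{zaccaria}.

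The closest running-time result is due to Golowich, Moitra and Rohatgi~\cite{gmr}. For unconstrained $\alpha$-observable POMDPs with additive rewards, they plan in time $H(|\cU||\cO|)^{O(\log(|\cS|H/\epsilon)/\alpha^4)}$, in the notation below. They also prove a conditional lower bound with $1/\alpha$ in the exponent. Their method, extended to teams in~\cite{liu}, approximates the belief from a window of recent observations. Windows alone cannot reach our bound. They lose the status of a formula, and they need length of order $\alpha^{-2}$ just to learn a static bit sensed with bias $\alpha$.

Several of our ingredients are known. Planning on a cover of the reachable beliefs, including the case of small supports, appears in~\cite{hsu}. Linear representations and compressions of beliefs appear in~\cite{jaeger,poupart}. Atar and Zeitouni~\cite{atar} relate filter stability to the two leading Lyapunov exponents. Our use of $k$-dimensional volume follows that viewpoint, but gives a finite-time bound that is uniform over policies. Reading a word backwards to save an exponential goes back to~\cite{cks}, and related automata are used to verify Markov chains~\cite{couvreur}. The final linear program is the usual one for constrained MDPs~\cite{altman}. The new steps are Lemmas~\ref{volume} and~\ref{lowrank} and their use in planning.

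\section{Preliminaries}

Logarithms are natural unless a base is shown. We write $\sigma_k(M)$ for the $k$th largest singular value of a matrix $M$, with value $0$ if $k$ exceeds its size. All input numbers are rational.

\subsection{Labeled POMDPs}

\subsubsection{Model}
The sets of states, actions and observations are finite and denoted by $\cS$, $\cU$ and $\cO$. The process starts in a known state $s_0$. For $t=1,\dots,H$, the state $S_t$ is drawn from $P_t(S_{t-1},U_{t-1};\cdot)$ and the observation $O_t$ from $Z_t(S_t;\cdot)$. A random initial state is modeled by the first transition. Each state $s$ has a label $L(s)$, the set of atomic propositions true in it.

\subsubsection{Pure and Mixed Policies}
A pure policy $\pi$ maps each history $h=(u_0,o_1,\dots,u_{t-1},o_t)$ to an action. We write $|h|=t$, and $h\sim\pi$ if the actions in $h$ are those chosen by $\pi$. A mixed policy $\mu$ draws one of finitely many pure policies before the process starts.

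\subsubsection{Sensor Quality}
We use three parameters, each required to hold at every time $t$.
\begin{itemize}
\item Each observation has positive probability in at most $g$ states.
\item The model is \emph{$\alpha$-observable}~\cite{gmr}, with $0\le\alpha\le1$: for all distributions $p,p'$ on $\cS$, we have $\|Z_t^\top(p-p')\|_1\ge\alpha\|p-p'\|_1$.
\item The model has \emph{resolution} $\beta>0$: for every distribution $p$ on $\cS$,
\begin{equation}\label{resolution}
\sum_{o}\Big(\sum_s p(s)^2Z_t(s;o)^2\Big)^{1/2}\ge\beta .
\end{equation}
\end{itemize}
The left side of \eqref{resolution} is the expected Euclidean norm of the posterior. Every POMDP has such parameters, with $g\le|\cS|$.

\begin{lemma}\label{sensor}
For every $x\in\R^{\cS}$, we have $\|Z_t^\top x\|_1\ge\frac\alpha2\|x\|_1$. Moreover, \eqref{resolution} holds with $\beta=\max\{\alpha/2,\,g^{-1/2}\}$.
\end{lemma}

Good resolution is a weaker requirement than the other two. A sensor that is blank with probability $1/2$, and otherwise narrows the state to nine candidates, has resolution $1/6$. It has $g=|\cS|$ and may have $\alpha=0$.

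\subsection{Finite Linear Temporal Logic}

Formulas are built from atomic propositions by Boolean connectives, $\mathbf X$ and $\mathbf U$, and are evaluated on nonempty finite words. A word satisfies $\mathbf X\psi$ if deleting its first letter leaves a nonempty word satisfying $\psi$. It satisfies $\psi_1\mathbf U\psi_2$ if some nonempty suffix satisfies $\psi_2$ and every longer suffix satisfies $\psi_1$. We set $\mathbf F\psi=\mathsf{true}\,\mathbf U\psi$ and $\mathbf G\psi=\neg\mathbf F\neg\psi$.

\subsection{Linear Monitors}

A \emph{linear monitor} of dimension $d$ for formulas $\varphi_0,\dots,\varphi_m$ consists of vectors $z_0,c_0,\dots,c_m\in\R^d$, a matrix $A_a$ for each label $a\in L(\cS)$, and a norm $|\cdot|$ on $\R^d$. For every nonempty word of labels we require
\[
c_i^\top A_{a_t}\cdots A_{a_1}z_0=\mathbf 1\{a_1\cdots a_t\models\varphi_i\}.
\]
We also require $|z_0|\le1$ and, for all $z$,
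\[
|A_az|\le|z|,\qquad |c_i^\top z|\le|z|,\qquad \|z\|_\infty\le|z|\le\|z\|_1 .
\]

\begin{lemma}\label{monitor}
A formula with $n$ distinct subformulas of the form $\mathbf X\psi$ or $\psi_1\mathbf U\psi_2$ has a monitor of dimension $2^{n+1}$. A DFA for it with state set $Q$ gives a monitor of dimension $|Q|$. Monitors for distinct formulas can be combined by adding their dimensions. The constructions, and evaluation of the norm, take time polynomial in the input length and $d$.
\end{lemma}

From now on, $d$ is the dimension of a monitor obtained from Lemma~\ref{monitor}.

\section{Problem Formulation and Solution Strategy}

For $i=0,\dots,m$, we are given a formula $\varphi_i$ and weights $r^i_t(s,u)\in[-1,1]$. Define
\begin{equation}\label{returns}
\cR_i(\mu)=\E_\mu\sum_{t=1}^H r^i_t(S_t,U_t)\,\mathbf 1\{L(S_1)\cdots L(S_t)\models\varphi_i\}.
\end{equation}
The problem is
\begin{equation}\tag{P}\label{P}
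\cR^*=\sup_\mu\ \cR_0(\mu)\quad\text{s.t.}\quad \cR_i(\mu)\ge\rho_i,\quad i=1,\dots,m.
\end{equation}
Taking $\varphi_i=\mathsf{true}$ gives an ordinary cumulative reward. Taking $r^i_t=\mathbf 1\{t=H\}$ gives the probability of satisfying $\varphi_i$. After rescaling rewards, the constant-horizon problem of~\cite{source} is the case $m=2$, with formulas $\mathsf{true},\mathsf{true},\varphi$ and thresholds $\rho,1-\delta$. There we may take $d=1+\min\{|Q|,2^{n+1}\}$.

\begin{remark}\label{geometric}
For a geometric horizon with continuation probability $\gamma$, multiply ordinary rewards by $\gamma^{t-1}$ and give the specification the weights $(1-\gamma)\gamma^{t-1}$. Truncation at $H=\lceil(1-\gamma)^{-1}\log\frac1{\epsilon(1-\gamma)}\rceil$ changes each return by at most $\epsilon$. Lowering the thresholds by $\epsilon$ and solving \eqref{P} to accuracy $\epsilon$ then solves the original problem to accuracy $3\epsilon$.
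\end{remark}

\subsection{The Linear Product}

Let $D=|\cS|d$. We view $x\in\R^D$ as a family of vectors $x(s)\in\R^d$ and put $\|x\|=\sum_s|x(s)|$. Then
\begin{equation}\label{norms}
D^{-1/2}\|x\|_2\le\|x\|\le D^{1/2}\|x\|_2 .
\end{equation}
The update at time $t$, after action $u$ and observation $o$, is the linear map
\[
(M^t_{u,o}x)(s)=Z_t(s;o)\,A_{L(s)}\sum_{s'}P_t(s',u;s)\,x(s').
\]
The triangle inequality gives, for every $u$,
\begin{equation}\label{mass}
\sum_o\|M^t_{u,o}x\|\le\|x\|.
\end{equation}
A \emph{block} $w$ is a sequence of action--observation pairs together with a starting time. We write $M_w$ for the composition of its updates.

\subsection{Returns as Linear Functionals}

Let $x_0$ equal $z_0$ at $s_0$ and zero elsewhere, and put $x_h=M_hx_0$. By induction on $t=|h|$,
\[
x_h(s)=\E\big[\mathbf 1\{S_t=s,\ O_{1:t}=o_{1:t}\}\,A_{L(S_t)}\cdots A_{L(S_1)}z_0\big]
\]
under any pure policy consistent with $h$. Define $\ell^i_{t,u}(x)=\sum_sr^i_t(s,u)\,c_i^\top x(s)$ and $\ell^i_{0,u}=0$. Then
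\begin{equation}\label{linear}
\cR_i(\pi)=\sum_{h\sim\pi,\ |h|\le H}\ell^i_{|h|,\pi(h)}(x_h),\qquad |\ell^i_{t,u}(x)|\le\|x\|.
\end{equation}
It therefore suffices to approximate the vectors $x_h$, in total norm under every policy, by multiples of vectors from a short list.

The proofs of the lemmas and theorems are collected in the appendices.

\section{A Low-Rank Approach for Solving the Constrained POMDP}

For a seminorm $N$ on $\R^k$, define
\[
\Phi(N)=\left(\frac{\vol\{\xi:\|\xi\|_2\le1\}}{\vol\{\xi:N(\xi)\le1\}}\right)^{1/k},
\]
with $\Phi(N)=0$ if $N$ is not a norm. The function $\Phi$ is monotone and positively homogeneous. The \emph{rank} of $N$ is the codimension of its kernel. We use either of the parameter choices
\begin{align}
k&=\lceil16d/\alpha\rceil+1, & \kappa&=\alpha/(16d)\quad(\text{if }\alpha>0),\label{choiceA}\\
k&=\lceil16d/\beta^2\rceil, & \kappa&=\beta/8.\label{choiceB}
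\end{align}

\begin{lemma}[Volume contraction]\label{volume}
Let $(k,\kappa)$ be given by \eqref{choiceA} or \eqref{choiceB}. Let $N_s$, $s\in\cS$, be seminorms on $\R^k$ of rank at most $d$. Then
\[
\sum_o\Phi\Big(\sum_sZ_t(s;o)N_s\Big)\le e^{-\kappa}\,\Phi\Big(\sum_sN_s\Big).
\]
\end{lemma}

The specification enters this lemma only through the rank bound. This is why the automaton need not be observed. Iterating the lemma gives the following.

\begin{lemma}[Blocks have approximately low rank]\label{lowrank}
Let $(k,\kappa)$ be given by \eqref{choiceA} or \eqref{choiceB}. For every pure policy $\pi$ and every $h\sim\pi$ with $|h|+b\le H$,
\[
\sum_{w:\ |w|=b,\ hw\sim\pi}\sigma_k(M_w)\le2D^{3/2}e^{-\kappa b}.
\]
\end{lemma}

Fix $0<\epsilon<1$ and set
\[
\eta=\frac{\epsilon}{8H^2D^2},\qquad b=\left\lceil\frac1\kappa\log\frac{2D^{3/2}}\eta\right\rceil .
\]
A third choice is $k=gd+1$ and $b=1$. In that case $M_w$ has at most $gd$ nonzero rows, so $\sigma_k(M_w)=0$. All three choices satisfy
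\begin{equation}\label{small}
\sum_{w:\ |w|=b,\ hw\sim\pi}\sigma_k(M_w)\le\eta .
\end{equation}

\paragraph*{Rounding}
For each block $w$ of length $b$, find by exhaustive search a set of at most $k-1$ columns of $M_w$ whose orthogonal projector $\Pi_w$ minimizes $\|M_w-\Pi_wM_w\|_F$. Choose a rational orthogonal basis of their span, with Euclidean lengths in $[1,2]$. Given $x$ with $\|x\|\le1$, round the coordinates of $\Pi_wx$ in this basis to the nearest multiples of $\eta$. Call the result $\tilde x$, and put
\[
q_w(x)=\tilde x/\max\{1,\|\tilde x\|\}.
\]
By \eqref{norms}, the map $q_w$ takes at most $(2\sqrt D/\eta+3)^k$ values.

\paragraph*{The planning graph}
Divide time into consecutive blocks of length $b$. A node is a triple $\nu=(t,y,w')$. Here $w'$ is the unfinished block at time $t$, and $y$ is a value of $q_w$ for some choice $w$ of the preceding block. In the first block, $y=x_0$. The node carries the vector $y_\nu=M_{w'}y$, and the root is $\nu_0=(0,x_0,\emptyset)$.

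For $t<H$, each pair $(u,o)$ gives one weighted edge out of $\nu$. Let $w$ be $w'$ followed by $(u,o)$.
\begin{itemize}
\item If $|w|<b$, the edge leads to $(t+1,y,w)$ and has weight $\omega=1$.
\item If $|w|=b$, it has weight $\omega=\|M_wy\|$ and leads to $(t+1,q_w(M_wy/\omega),\emptyset)$, where $0/0=0$.
\end{itemize}
A history $h$ traces a path from the root to a node $\nu(h)$. Let $\Omega_h$ be the product of the weights on this path.

A \emph{flow} is a family $f(\nu,u)\ge0$ with
\[
\sum_uf(\nu_0,u)=1,\qquad
\sum_{u'}f(\nu',u')=\sum_{(\nu,u,o)\to\nu'}\omega(\nu,u,o)\,f(\nu,u)\quad(\nu'\ne\nu_0).
\]
Its returns are $\widehat\cR_i(f)=\sum_{\nu,u}f(\nu,u)\,\ell^i_{t(\nu),u}(y_\nu)$, where $t(\nu)$ is the time of $\nu$. A pure policy $\pi$ induces the flow
\[
f_\pi(\nu,u)=\sum_{h\sim\pi:\ \nu(h)=\nu,\ \pi(h)=u}\Omega_h .
\]

\begin{lemma}\label{approx}
For every pure policy $\pi$ and every $i$, we have $|\cR_i(\pi)-\widehat\cR_i(f_\pi)|\le\epsilon/2$. The flows form a polytope. Each of its vertices equals $f_\pi$ for a pure policy whose action depends only on the current node.
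\end{lemma}

\begin{algorithm}[h]
\caption{Low-rank constrained planning}\label{alg}
\begin{algorithmic}[1]
\STATE Input: problem \eqref{P}, accuracy $\epsilon$, valid sensor parameters $g,\alpha,\beta$.
\STATE Build the monitor and the planning graph, using the choice of $(k,b)$ that gives the smallest term in \eqref{exponent}.
\STATE Maximize $\widehat\cR_0(f)$ over flows with $\widehat\cR_i(f)\ge\rho_i-\epsilon/2$ for $i=1,\dots,m$.
\STATE If there is no such flow, report that \eqref{P} is infeasible.
\STATE Otherwise, write an optimal vertex of this program as a convex combination $\sum_j\theta_jf_{\pi_j}$ of affinely independent vertices of the flow polytope.
\STATE Output $\bar\mu=\sum_j\theta_j\pi_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Put $\Lambda=2|\cS|Hd/\epsilon$, $\Gamma=\log(2|\cU||\cO|)$ and
\begin{equation}\label{exponent}
E=\min\left\{\frac{d\,\Gamma}{\alpha},\ \ \frac\Gamma\beta+\frac d{\beta^2},\ \ gd\right\}.
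\end{equation}
Algorithm~\ref{alg} is deterministic and runs in time $\Lambda^{O(E)}$ times a polynomial in the input length, with absolute implied constants. It either reports correctly that \eqref{P} is infeasible, or returns a mixture $\bar\mu$ of at most $m+1$ deterministic finite-state controllers with
\[
\cR_0(\bar\mu)\ge\cR^*-\epsilon,\qquad \cR_i(\bar\mu)\ge\rho_i-\epsilon\quad(i=1,\dots,m).
\]
\end{theorem}

For the problem of~\cite{source}, the output mixes at most three controllers. It has objective reward at least $\cR^*-\epsilon$, constraint reward at least $\rho-\epsilon$, and satisfaction probability at least $1-\delta-\epsilon$. These are the three guarantees of their theorem, now without its oracle assumption. No strict feasibility is needed.

\begin{remark}
With only additive rewards, $d=1$ for any number of constraints. The first term of \eqref{exponent} then gives time $(2|\cU||\cO|)^{O(\log(2|\cS|H/\epsilon)/\alpha)}$, up to a polynomial factor. This is the bound of~\cite{gmr} with $\alpha$ in place of $\alpha^4$.
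\end{remark}

\begin{remark}
By Lemma~\ref{sensor}, the second term can be taken to be $O(\Gamma/\alpha+d/\alpha^2)$. For fixed $\alpha$, a fixed specification therefore multiplies the preceding bound by only a polynomial factor. The third term is at most $|\cS|d$ for every POMDP. Its exponent is singly exponential in the formula, whereas the exponent of a belief grid on the DFA product can be doubly exponential.
\end{remark}

\section{Lower Bounds}

By the sparsification lemma~\cite{ipz}, the exponential time hypothesis (ETH) provides a constant $c_0>0$ such that satisfiability of 3-CNF formulas with at most $v$ variables and $v$ clauses cannot be decided deterministically in time $O(2^{c_0v})$.

\begin{theorem}\label{lower}
Assume ETH. There is an absolute $c>0$ such that no deterministic algorithm with the guarantee of Theorem~\ref{main} has any of the following running times, even up to a factor polynomial in the input length:
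\begin{enumerate}
\item[(a)] $\Lambda^{c\Gamma/\alpha}$ on $\alpha$-observable models with the specification $\mathbf G\neg\mathsf{fail}$, for any fixed rational $\alpha\in(0,1/2]$;
\item[(b)] $\Lambda^{c|Q|/\log|Q|}$ on $\frac12$-observable models with one specification, supplied with a DFA on $Q$;
\item[(c)] $\Lambda^{c2^n/n}$ on fully observed models with one specification having $n$ temporal subformulas.
\end{enumerate}
\end{theorem}

Part (a) is the lower bound of~\cite{gmr}, whose argument we restate for our formulation. It matches the first term of \eqref{exponent} for fixed $d$. Parts (b) and (c) show that, for both kinds of monitor, the exponent must be linear in $d$ up to a logarithmic factor. In a fully observed model, planning is polynomial in $|Q|$, so the cost in (b) is caused by partial observability.

\section{Conclusions}

We proved the near-optimality and near-feasibility guarantee of~\cite{source} without a planning oracle. On observable models with a fixed specification, the running time is quasi-polynomial, and its exponent is optimal under ETH already for a safety formula. The constants in the exponent are large, and we make no claim about practical performance. We have not treated general stopping times or the multi-agent extension of~\cite{source}. It remains open whether the two observable bounds can be combined into the exponent $O((\Gamma+d)/\alpha)$.

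\appendices

\section{Proof of Lemma~\ref{sensor}}

Write $Z=Z_t$. If the entries of $x$ have one sign, then $\|Z^\top x\|_1=\|x\|_1$. Otherwise, after possibly negating $x$, write $x=ap-a'p'$ with $a\ge a'>0$ and distributions $p,p'$ of disjoint support. Observability gives a set $A\subseteq\cO$ with $(Z^\top p)(A)-(Z^\top p')(A)\ge\alpha$. Hence
\[
\|Z^\top x\|_1\ge(Z^\top x)(A)\ge a\alpha\ge\tfrac\alpha2\|x\|_1 .
\]
Apply this to $x(s)=\pm p(s)$ with independent uniform signs, and take expectations. The expected absolute value of each coordinate of $Z^\top x$ is at most its root mean square. This gives \eqref{resolution} with $\alpha/2$. The value $g^{-1/2}$ follows from the Cauchy--Schwarz inequality on the support of each $Z(\cdot;o)$. \qed

\section{Proof of Lemma~\ref{monitor}}

List $n+1$ formulas: $\varphi$ itself, the argument $\psi$ of each subformula $\mathbf X\psi$, and each until subformula. The \emph{type} of a word is the vector in $\{0,1\}^{n+1}$ of their truth values. The empty word is given type $0$.

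For a letter $a$ and a word $y$, the truth of each subformula on $ay$ is determined inductively by $a$ and the type of $y$. This is clear for atomic and Boolean formulas. The formula $\mathbf X\psi$ holds on $ay$ exactly when the bit of $\psi$ in the type of $y$ is $1$. The formula $\psi_1\mathbf U\psi_2$ holds on $ay$ exactly when $\psi_2$ holds on $ay$, or $\psi_1$ holds on $ay$ and the bit of $\psi_1\mathbf U\psi_2$ in the type of $y$ is $1$.

These rules define a map $\delta_a$ on $\{0,1\}^{n+1}$ that sends the type of $y$ to the type of $ay$. On functions $z:\{0,1\}^{n+1}\to\R$ with the maximum norm, put $A_az=z\circ\delta_a$. Let $z_0$ read the bit of $\varphi$, and let $c$ evaluate at $0$. Then
\[
c^\top A_{a_t}\cdots A_{a_1}z_0=z_0(\delta_{a_1}\circ\cdots\circ\delta_{a_t}(0)),
\]
which is the required truth value. The norm conditions are immediate.

For a DFA, use the $\ell_1$ norm on $\R^Q$. Let $A_a$ send the unit vector of each state to that of its successor. Let $z_0$ indicate the initial state and $c$ the accepting states. To combine monitors, take their direct sum with the maximum of their norms. \qed

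\section{Proof of Lemma~\ref{volume}}

Write $Z=Z_t$, $N=\sum_sN_s$, $N^o=\sum_sZ(s;o)N_s$ and $\phi_o=\Phi(N^o)$. Note that $\sum_oN^o=N$. If $N$ is not a norm, then every $\phi_o$ is zero. We may therefore rescale so that $\Phi(N)=1$. Let $\xi$ be uniform on $\{N\le1\}$, so that $\E N(\xi)=k/(k+1)$.

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}. An even log-concave function is nonincreasing along each ray from the origin.

\emph{The choice \eqref{choiceA}.}
Let $\xi'$ be an independent copy of $\xi$. We bound $\sum_o\E|N^o(\xi)-N^o(\xi')|$ from both sides.

Fix $s$, put $Y=N_s(\xi)$ and $Y'=N_s(\xi')$, and let $F$ be the distribution function of $Y$. The projection of $\xi$ onto $(\ker N_s)^\perp$ has an even log-concave density in dimension at most $d$. A change of variables gives $F(\tau y)\ge\tau^dF(y)$ for $0\le\tau\le1$. This also holds if $N_s=0$. Therefore
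\[
\E|Y-Y'|=2\E\int_0^YF(y)\,dy\ge\frac{2\E[YF(Y)]}{d+1}\ge\frac{\E\max\{Y,Y'\}}{d+1}\ge\frac{\E Y}{d+1}.
\]
Applying Lemma~\ref{sensor} to the vector $(N_s(\xi)-N_s(\xi'))_s$ gives
\begin{equation}\label{fluctuation}
\sum_o\E|N^o(\xi)-N^o(\xi')|\ge\frac{\alpha}{2(d+1)}\cdot\frac k{k+1}.
\end{equation}

If $\phi_o>0$, comparing volumes gives $\Py(N^o(\xi)\le y)\le(y/\phi_o)^k$. Integrating over $[0,\phi_o]$ yields $\E(\phi_o-N^o(\xi))_+\le\phi_o/(k+1)$, which is also true when $\phi_o=0$. Thus
\[
\E|N^o(\xi)-\phi_o|=\E N^o(\xi)-\phi_o+2\E(\phi_o-N^o(\xi))_+\le\E N^o(\xi)-\frac{k-1}{k+1}\phi_o .
\]
By the triangle inequality, the left side of \eqref{fluctuation} is at most $2\big(k-(k-1)\sum_o\phi_o\big)/(k+1)$. It follows that
\[
\sum_o\phi_o\le\frac k{k-1}\Big(1-\frac\alpha{4(d+1)}\Big)\le\exp\Big(\frac1{k-1}-\frac\alpha{8d}\Big)\le e^{-\alpha/(16d)} .
\]

\emph{The choice \eqref{choiceB}.}
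For any norm $N'$, polar coordinates give $\Phi(N')^{-k}=\E[(N'(\xi)/N(\xi))^{-k}]$. Jensen's inequality then gives $\Phi(N')\le\E[N'(\xi)/N(\xi)]$, which is trivial for other seminorms. Hence the distribution $p(s)=\E[N_s(\xi)/N(\xi)]$ satisfies
\begin{equation}\label{tangent}
\Phi\Big(\sum_sa_sN_s\Big)\le\sum_sa_s\,p(s)\qquad\text{for all }a\ge0 .
\end{equation}
Let $p_o=\sum_sp(s)Z(s;o)$. If $p_o=0$, then $\phi_o=0$ by \eqref{tangent}, and we omit $o$. Otherwise define
\[
p^o(s)=p(s)Z(s;o)/p_o,\qquad J=\{s:p^o(s)\ge4d/k\},\qquad \theta_o=p^o(J).
\]
We claim that
\begin{equation}\label{heavy}
\phi_o\le p_o(1-\theta_o/4).
\end{equation}

We may assume that $N^o$ is a norm. The seminorm $N_J=\sum_{s\in J}Z(s;o)N_s$ has rank $r\le d|J|\le k\theta_o/4$. Put $N'=N^o-N_J/2$, which is a norm. On $V=(\ker N_J)^\perp$, define
\[
\lambda(y)=\int_{\ker N_J}e^{-(N^o-N_J)(y+z)}\,dz .
\]
The seminorm $N^o-N_J$ is a norm on $\ker N_J$, so $\lambda$ is finite. It is also even and log-concave. Therefore
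\[
\int_{\R^k}e^{-N'}=\int_Ve^{-N_J(y)/2}\lambda(y)\,dy=2^r\int_Ve^{-N_J(y)}\lambda(2y)\,dy\le2^r\int_{\R^k}e^{-N^o}.
\]
For any norm, such an integral equals $k!$ times the volume of the unit ball. Together with \eqref{tangent}, this gives
\[
\phi_o\le2^{r/k}\Phi(N')\le(1+\theta_o/4)\,p_o\,(1-\theta_o/2)\le p_o(1-\theta_o/4),
\]
proving \eqref{heavy}.

Splitting $p^o$ over $J$ and its complement gives $\|p^o\|_2\le\theta_o+\sqrt{4d/k}\le\theta_o+\beta/2$. By \eqref{resolution}, $\sum_op_o\|p^o\|_2\ge\beta$, so $\sum_op_o\theta_o\ge\beta/2$. Summing \eqref{heavy} yields $\sum_o\phi_o\le1-\beta/8\le e^{-\kappa}$. \qed

\section{Proof of Lemma~\ref{lowrank}}

We may assume $k\le D$. For a $D\times k$ matrix $X$, let $\Psi(X)$ be the value of $\Phi$ on the seminorm $\xi\mapsto\|X\xi\|$. Given $t$ and $u$, put
\[
N_s(\xi)=\Big|A_{L(s)}\sum_{s'}P_t(s',u;s)\,(X\xi)(s')\Big| .
\]
These seminorms have rank at most $d$. They satisfy $\sum_sN_s(\xi)\le\|X\xi\|$ and $\sum_sZ_t(s;o)N_s(\xi)=\|M^t_{u,o}X\xi\|$. Lemma~\ref{volume} gives $\sum_o\Psi(M^t_{u,o}X)\le e^{-\kappa}\Psi(X)$. This holds for every $X$ and $u$, so induction along the tree of $\pi$ gives
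\begin{equation}\label{iterate}
\sum_{w:\ |w|=b,\ hw\sim\pi}\Psi(M_wX)\le e^{-\kappa b}\Psi(X).
\end{equation}

The value of $\Phi$ on $\xi\mapsto\|X\xi\|_2$ is $\det(X^\top X)^{1/(2k)}$. By \eqref{norms}, $\Psi(X)$ is within a factor $\sqrt D$ of this value. Now let $X$ have independent standard Gaussian entries. The arithmetic--geometric mean and Jensen inequalities give
\[
\E\Psi(X)\le\sqrt D\,\big(\E\operatorname{tr}(X^\top X)/k\big)^{1/2}=D .
\]

Fix $w$, and let the columns of $V$ be the first $k$ right singular vectors of $M_w$. Since $M_w^\top M_w\succeq\sigma_k(M_w)^2VV^\top$,
\[
\Psi(M_wX)\ge D^{-1/2}\sigma_k(M_w)\,|\det(V^\top X)|^{1/k}.
\]
The matrix $V^\top X$ is standard Gaussian. By Gram--Schmidt orthogonalization, its absolute determinant is a product of chi variables $\chi_1,\dots,\chi_k$. We have $\E\log\chi_j\ge\E\log\chi_1=-0.635\ldots>-\log2$. Jensen's inequality gives $\E|\det(V^\top X)|^{1/k}\ge1/2$. Taking expectations in \eqref{iterate} proves the lemma. \qed

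\section{Proof of Lemma~\ref{approx}}

By~\cite{drvw}, every matrix $M$ with at least $j$ columns has $j$ columns whose projector $\Pi$ satisfies $\|M-\Pi M\|_F^2\le(j+1)\sum_{l>j}\sigma_l(M)^2$. Taking $j=k-1$, or all columns if $k>D$, gives $\|M_w-\Pi_wM_w\|_F\le D\,\sigma_k(M_w)$.

For $\|x\|\le1$, we have $\|q_w(x)-\tilde x\|=(\|\tilde x\|-1)_+\le\|\tilde x-x\|$ and $\|\tilde x-\Pi_wx\|_2\le\eta\sqrt D$. Hence
\[
\|q_w(x)-x\|\le2\sqrt D\,\|x-\Pi_wx\|_2+2D\eta .
\]
If $\|y\|\le1$ and $\omega=\|M_wy\|$, it follows from \eqref{norms} that
\begin{equation}\label{rounderror}
\|\omega\,q_w(M_wy/\omega)-M_wy\|\le2D^2\sigma_k(M_w)+2D\eta\,\omega .
\end{equation}

Fix $\pi$, and define
\[
e_t=\sum_{h\sim\pi,\ |h|=t}\|x_h-\Omega_h\,y_{\nu(h)}\|,\qquad\text{so that } e_0=0 .
\]
At each block boundary, the node vectors have norm at most $1$. By \eqref{mass}, the weights $\omega$ of the continuations of any one history over the next block sum to at most $1$. By induction, $\sum_{h\sim\pi,\,|h|=t}\Omega_h\le1$ at every block boundary $t$.

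Also by \eqref{mass}, the linear updates do not increase $e_t$. By \eqref{small} and \eqref{rounderror}, rounding at the end of a block increases it by at most $2D^2\eta+2D\eta\le4D^2\eta$. Thus $e_t\le4HD^2\eta$ for all $t$. Equation \eqref{linear} now gives
\[
|\cR_i(\pi)-\widehat\cR_i(f_\pi)|\le\sum_{t=1}^He_t\le4H^2D^2\eta=\epsilon/2 .
\]

The graph is finite and layered, so the flows form a bounded polyhedron. A flow is determined by the proportions in which each node divides its mass among actions, chosen arbitrarily at nodes of zero mass. A path visits each node at most once, so the flow is affine in the proportions at any one node. If a node sends positive mass to two actions, the flow is therefore a proper convex combination of distinct flows. At a vertex, each node uses at most one action. These actions define the required policy. \qed

\section{Proof of Theorem~\ref{main}}

\emph{Accuracy.}
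A mixed policy induces the corresponding mixture of flows. By Lemma~\ref{approx}, every policy feasible for \eqref{P} induces a flow feasible for the linear program, losing at most $\epsilon/2$ in the objective. A report of infeasibility is therefore correct. Otherwise the program has value at least $\cR^*-\epsilon/2$, where $\cR^*=-\infty$ if \eqref{P} is infeasible. Applying Lemma~\ref{approx} to each $\pi_j$ loses at most another $\epsilon/2$ in every return.

\emph{Support.}
Consider the smallest face of the flow polytope that contains the chosen vertex of the program. This face has dimension at most $m$. Otherwise, we could move within it in two opposite directions while fixing all $m$ constraint returns. Every vertex with positive weight in the decomposition lies in this face. Since these vertices are affinely independent, there are at most $m+1$ of them.

\emph{Running time.}
A node is determined by its time, the preceding block, the rounded coefficients and the unfinished block. The number of nodes is at most
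\[
(H+1)(|\cU||\cO|)^{2b}(2\sqrt D/\eta+3)^k=(|\cU||\cO|)^{2b}\Lambda^{O(k)} .
\]
Each column search examines at most $(D+1)^k$ sets. Each node vector and edge weight depends on at most two blocks and one list of rounded coefficients. Its bit length is therefore polynomial in the input length, $D$, $b$ and $\log(1/\eta)$.

An optimal vertex of a rational linear program, and a decomposition of a point of a rational polytope into affinely independent vertices, can be found in polynomial time~\cite{gls}. For \eqref{choiceA} and \eqref{choiceB}, we have $b=O(\kappa^{-1}\log\Lambda)$, so the total is $\Lambda^{O(\Gamma/\kappa+k)}$ times a polynomial. This gives the first two terms of \eqref{exponent}. The choice $b=1$, $k=gd+1$ gives the third. \qed

\section{Proof of Theorem~\ref{lower}}

Take a 3-CNF formula with $v$ variables and $v$ clauses. By padding, assume that $v$ is a power of two. In each reduction the objective is zero, and the specification must hold with probability $1$. This is feasible if the formula is satisfiable. Otherwise, every policy will fail with probability greater than $\epsilon$. The planning algorithm therefore reports infeasibility exactly when the formula is unsatisfiable.

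In (a) and (b), the sensor reveals the state with probability $\alpha$ and is otherwise blank. This sensor is $\alpha$-observable.

(a) Let $a=\lceil\sqrt{\alpha v}\rceil$. A trial draws a uniform clause and lasts $\tau=\lceil v/a\rceil$ steps. Each action assigns the next $a$ variables. The state records the clause, the step, and whether the clause has been satisfied. A trial that ends with its clause unsatisfied leads to an absorbing state labeled $\mathsf{fail}$. Otherwise a new trial begins.

A satisfying assignment never fails. Suppose there is none. Given the past, all observations in a trial are blank with probability $(1-\alpha)^\tau\ge e^{-2a-1}$. In that event the assignment is independent of the clause, so it fails with probability at least $1/v$. The probability of surviving $\lceil ve^{2a+1}\rceil$ trials is thus at most $1/e$, and we take $\epsilon=1/2$. For fixed $\alpha$ and large $v$, both $\log\Lambda$ and $\Gamma$ are at most $C\sqrt{\alpha v}$, with $C$ absolute. Hence $\Lambda^{c\Gamma/\alpha}\le e^{cC^2v}$.

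(b) The first state is a uniform clause, labeled by its index. The agent then assigns the variables in order. Each later state, and its label, is just the chosen literal. The specification says that some later literal satisfies the initial clause. On these labels it has a DFA with $v+3$ states, which stores the clause.

The first observation is blank with probability $1/2$, and later observations give no further information about the clause. If the formula is unsatisfiable, every policy fails with probability at least $1/(2v)$. With $\epsilon=1/(3v)$, we have $\Lambda=v^{O(1)}$ and $\Lambda^{c|Q|/\log|Q|}=2^{O(cv)}$.

(c) We use the device of comparing earlier entries with the last one, from~\cite{cks}. The agent chooses one literal from each clause in turn. The resulting state is labeled with its sign, $\mathsf{pos}$ or $\mathsf{neg}$, and with the binary digits $a_1,\dots,a_{\log_2v}$ of its variable. The final state is a uniform variable, labeled with $\mathsf{end}$ and its digits. Put
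\[
\psi=\bigwedge_j\big(a_j\leftrightarrow\mathbf F(\mathsf{end}\wedge a_j)\big),\qquad
\varphi=\neg\mathbf F(\mathsf{pos}\wedge\psi)\vee\neg\mathbf F(\mathsf{neg}\wedge\psi).
\]
Thus $\varphi$ says that the final variable was not chosen with both signs, and $n=\log_2v+2$. If the formula is unsatisfiable, some variable is always chosen with both signs, so every policy fails with probability at least $1/v$. With $\epsilon=1/(2v)$, we have $\Lambda=v^{O(1)}$ and $\Lambda^{c2^n/n}=2^{O(cv)}$.

In all three cases the instance can be built in time $2^{o(v)}$. A sufficiently small absolute $c$ therefore contradicts ETH. \qed

\end{document}
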